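# Almost Size-Independent Generalization Bounds for Neural Oscillators Learning Large Hysteretic Structures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural oscillators are intended as small surrogates for large nonlinear structural models. Their existing polynomial error bounds do not justify this use, because they require at least as many oscillator states as the structure has degrees of freedom. In this study, damped structures of size $n$ are considered, in which every element may follow its own hysteretic law. They include networks with arbitrary connectivity and three-dimensional finite element solids with rough material properties. It is proved that, on a fixed time interval, the load–response operator of every such structure is uniformly approximated within $\varepsilon$ by a ReLU neural oscillator of size $n^{o(1)}\mathrm{poly}(1/\varepsilon)$. The operator is also learned from $n^{o(1)}\mathrm{poly}(1/\varepsilon)$ records under any distribution of bounded Lipschitz loads. At fixed accuracy, both quantities are polylogarithmic in $n$. No Barron regularity, asymptotic stability, scale separation, or low-rank property of the response is assumed. The proof shows that transient internal forces redistribute in a localized way, and then samples the elements by a multilevel Picard scheme. A lower bound shows that a number of records proportional to $n$ can be necessary when the elements are coupled by arbitrary linkages.

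**Keywords:** Neural oscillator; Generalization bound; Hysteresis; Model reduction; Localization; Multilevel Picard approximation

## 1. Introduction

Reliability analysis of a nonlinear structure requires its responses to many load histories. A realistic model has a large number of degrees of freedom (DOFs), and each yielding member or integration point carries its own memory. Neural oscillators (Rusch and Mishra, 2021; Lanthaler et al., 2023) are natural surrogates for such models, since they are themselves second-order differential equations. A surrogate is most useful when it is much smaller than the model it replaces and can be trained on few records. The dependence of these two costs on the size of the structure is therefore a basic question.

Huang et al. (2025, 2026) established approximation and generalization bounds for neural oscillators in two settings. For general causal operators, their network size is exponential in the reciprocal of the error. For asymptotically incrementally stable systems with Barron vector fields, it is polynomial. The second result copies the state equation of the target, so its network size and sample size grow at least linearly with the number of DOFs. Its stability condition also excludes permanent plastic deformation. Other bounds for neural differential equations and deep networks depend on the parameter count (Marion, 2023), on iterated Lie derivatives (Hanson and Raginsky, 2024), or on weight norms (Golowich et al., 2018). For a structural model, these quantities generally diverge under mesh refinement. Hyper-reduction methods evaluate only a few elements of a large model (Chaturantabut and Sorensen, 2010; Farhat et al., 2014), but their error estimates require the response to lie near a low-dimensional subspace (Chaturantabut and Sorensen, 2012). Guarantees for heterogeneous media are available for linear elliptic equations (Boullé and Townsend, 2023) and one-dimensional linear viscoelasticity (Bhattacharya et al., 2023). For large heterogeneous hysteretic structures, no bound that is both polynomial in the accuracy and subpolynomial in the structural size appears to be known.

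In this study, such a bound is established. The proof has two main steps. The first is a time-domain counterpart of the localization of electrical flows, which was discovered by Schild et al. (2018) and sharpened by Gurel-Gurevich et al. (2026). The second uses this localization to control the variance of a multilevel Picard scheme that samples structural elements. Such schemes were introduced for semilinear heat equations (E et al., 2021; Hutzenthaler et al., 2020b) and were converted into neural networks by Hutzenthaler et al. (2020a). Section 2 describes the oscillator and the structures and states the results informally. Section 3 gives the lemmas and theorems. Section 4 verifies the assumptions for Bouc–Wen buildings and elastoplastic solids. The proofs for Section 3 are in Appendix A.

**Notations:** $|\cdot|$ is the Euclidean norm of a vector or the spectral norm of a matrix, and $|\cdot|_F$ is the Frobenius norm. All $L^p$-norms in time are taken over $[0,T]$. For $\sigma\ge0$,
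$$\|\mathbf v\|_\sigma^2=\int_0^T \mathrm e^{-2\sigma t}|\mathbf v(t)|^2\,\mathrm dt,\qquad (\mathbf F*\mathbf v)(t)=\int_0^t\mathbf F(t-s)\mathbf v(s)\,\mathrm ds .$$
Young's inequality $\|\mathbf F*\mathbf v\|\le\|\mathbf F\|_{L^1}\|\mathbf v\|$ holds in each of these norms. The letter $C$ denotes constants depending only on the parameters $d,L,T,\kappa$ introduced below, and $C_\eta$ may also depend on $\eta$. The letter $\nu\ge1$ denotes exponents depending only on $d$. Their values may change from line to line.

## 2. Neural Oscillator and Target Structures

The neural oscillator of Huang et al. (2026), with a scalar load $u$ and a scalar output $\hat y$, is
$$\mathbf x''(t)=\Gamma[\mathbf x(t),\mathbf x'(t),u(t)],\qquad \hat y(t)=\Pi[\mathbf x(t),u(0),t],\qquad \mathbf x(0)=\mathbf x'(0)=\mathbf 0. \tag{1}$$
Here $\Gamma$ and $\Pi$ are ReLU networks with one hidden layer. A network or oscillator has *size at most* $w$ if all its layer widths, including those of the input layers, are at most $w$ and all its weights and biases lie in $[-w,w]$. The class $\mathcal F_w$ consists of the oscillators of size at most $w$, with outputs clipped to $[-B,B]$. The constant $B$ is the response bound in Lemma 1. Clipping amounts to one more ReLU layer in $\Pi$.

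The target operator $\Phi:u\mapsto y$ is defined by
$$\mathbf M\mathbf X''+(\alpha\mathbf M+\mathbf B^\top\mathbf B)\mathbf X'+\sum_e\mathbf B_e^\top\mathcal H_e[\mathbf B_e\mathbf X']=\mathbf p\,u,\qquad y=\mathbf o^\top\mathbf X, \tag{2}$$
with $\mathbf X(0)=\mathbf X'(0)=\mathbf 0$. The mass matrix $\mathbf M$ is positive and diagonal, and $\alpha\ge0$. The nonzero matrix $\mathbf B_e$ gives the deformation of element $e$, weighted by the square root of its damping coefficient, and $\mathbf B$ stacks these matrices. The operator $\mathcal H_e$ maps the history of the deformation rate to the element force. Define
$$\mathbf D=\mathbf B\mathbf M^{-1/2},\qquad \mathbf A=\mathbf D^\top\mathbf D,\qquad \tilde{\mathbf A}=\mathbf D\mathbf D^\top .$$
Subscripts $e$ and $f$ denote blocks belonging to elements.

**Assumption 1 (Loads):** $T\ge1$, and the loads belong to the set $\mathcal U$ of 1-Lipschitz functions $u:[0,T]\to[-1,1]$.

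**Assumption 2 (Element laws):** Fix $d\ge1$ and $L\ge1$. Each $\mathcal H_e$ is an *admissible law*, meaning an operator
$$\mathcal H[\mathbf v]=\mathbf h(\mathbf z),\qquad \mathbf z'=\mathbf g(\mathbf z,\mathbf v),\qquad \mathbf z(0)=\mathbf 0,$$
with the following properties. The vectors $\mathbf v$ and $\mathbf z$ have at most $d$ components. For every continuous $\mathbf v$, there is an absolutely continuous solution in a fixed closed convex set $Z\ni\mathbf 0$. The map $\mathbf h$ is globally $L$-Lipschitz with $\mathbf h(\mathbf 0)=\mathbf 0$. For all $\mathbf z,\tilde{\mathbf z}\in Z$ and all $\mathbf v,\tilde{\mathbf v}$,
$$\begin{gathered}\langle \mathbf g(\mathbf z,\mathbf v)-\mathbf g(\tilde{\mathbf z},\mathbf v),\mathbf z-\tilde{\mathbf z}\rangle\le L|\mathbf z-\tilde{\mathbf z}|^2,\\ |\mathbf g(\mathbf z,\mathbf v)-\mathbf g(\mathbf z,\tilde{\mathbf v})|\le L|\mathbf v-\tilde{\mathbf v}|,\qquad |\mathbf g(\mathbf z,\mathbf 0)|\le L|\mathbf z|.\end{gathered} \tag{3}$$
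The laws of different elements need not be related, and $\mathbf g$ may be discontinuous in $\mathbf z$.

**Assumption 3 (Size):** The number of elements, the number of DOFs, and $|\mathbf A|$ are at most $n$, where $n\ge3$. In addition,
$$\mathbf p^\top(\mathbf M+\mathbf B^\top\mathbf B)^{-1}\mathbf p\le1,\qquad \mathbf o^\top(\mathbf M+\mathbf B^\top\mathbf B)^{-1}\mathbf o\le1 .$$

**Assumption 4 (Connectivity):** One of the following holds.

(a) *Network.* Node $i$ has a mass $m_i$ and a scalar or vector displacement $\mathbf X_i$, with $\sum_jm_j\le n\,m_i$. Each element joins two nodes, or a node and the fixed ground, so that $\mathbf B_e\mathbf X=\sqrt{c_e}\,(\mathbf X_{e^+}-\mathbf X_{e^-})$ with $c_e>0$. The graph is arbitrary.

(b) *Solid.* The elements have positions $\mathbf r_e\in\mathbb R^3$, and $\tilde{\mathbf A}_{ef}=\mathbf 0$ whenever $|\mathbf r_e-\mathbf r_f|_\infty>1$. There are a constant $\kappa$ and a number $\omega\in[|\mathbf A|,n]$ with the following property. The elements in any axis-parallel cube of side $R\ge1$ belong to a set $S$ whose principal submatrix $\tilde{\mathbf A}_S$ has at most
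$$\kappa\,(1+R^2\lambda/\omega)^{3/2} \tag{4}$$
eigenvalues in $(0,\lambda]$, for every $\lambda>0$.

**Remark 1:** Assumption 2 requires every element to have a parallel damper commensurate with its stiffness. Rayleigh damping has this property. Condition (4) says that substructures have no excess of soft modes, and it follows from Korn's inequality in Section 4.2. For usual models, $n$ is polynomial in the number of DOFs. Bounds other than one in Assumptions 1 and 3 are absorbed by rescaling $u$, $\mathbf X$, and $y$, which preserves admissibility by Lemma 1.

**Informal Statement of Theorem 1:** *Every structure satisfying Assumptions 1–4 is approximated within $\varepsilon$, for all loads and times simultaneously, by a neural oscillator of size $n^{o(1)}\mathrm{poly}(1/\varepsilon)$.*

**Informal Statement of Theorem 2:** *Empirical loss minimization learns every such structure to accuracy $\varepsilon$ from $n^{o(1)}\mathrm{poly}(1/\varepsilon)$ records. Its connectivity, element laws, and internal states need not be known.*

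**Informal Statement of Theorem 3:** *Without Assumption 4, or for time lengths of order $\ln n$, more than $n/8$ records can be necessary.*

## 3. Generalization Bounds for Large Structures

Lemma 1 rewrites Eq. (2) in terms of the elements. Lemmas 2 and 3 bound their interaction. Lemma 4 replaces the structure by a small tree of sampled elements, and Lemmas 5 and 6 realize this tree as a neural oscillator. Lemma 7 bounds the estimation error.

Let $\mathbf E(t)=\exp[-t(\alpha\mathbf I+\mathbf A)]$, $\tilde{\mathbf p}=\mathbf M^{-1/2}\mathbf p$, and $\tilde{\mathbf o}=\mathbf M^{-1/2}\mathbf o$. Define
$$\mathbf G=\mathbf D\mathbf E\mathbf D^\top,\qquad \mathbf a=\mathbf D\mathbf E\tilde{\mathbf p},\qquad \mathbf b=\mathbf D\mathbf E\tilde{\mathbf o},\qquad a_0=\tilde{\mathbf o}^\top\mathbf E\tilde{\mathbf p}.$$
The block $\mathbf G_{ef}(t)$ is the deformation rate of element $e$ caused by an impulse in element $f$, when only masses and dampers are present.

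**Lemma 1:** *(i) Every admissible law satisfies $\mathcal H[\mathbf 0]=\mathbf 0$. For $\sigma>L$, $\rho=L^2/(\sigma-L)$, and $C_0=L^2T\mathrm e^{LT}$,*
$$\|\mathcal H[\mathbf v]-\mathcal H[\tilde{\mathbf v}]\|_\sigma\le\rho\|\mathbf v-\tilde{\mathbf v}\|_\sigma,\qquad \|\mathcal H[\mathbf v]-\mathcal H[\tilde{\mathbf v}]\|_{L^\infty}\le \frac{C_0}{T}\|\mathbf v-\tilde{\mathbf v}\|_{L^1}. \tag{5}$$
*The function $\mathcal H[\mathbf v]$ is Lipschitz in time with constant $C_0\|\mathbf v\|_{L^\infty}$. For $\lambda>0$, the law $\mathbf v\mapsto\lambda^{-1}\mathcal H[\lambda\mathbf v]$ is also admissible.*

*(ii) Under Assumptions 1–3, Eq. (2) has a unique solution. With $\mathbf v=\mathbf B\mathbf X'$ and $\mathcal H[\mathbf v]=(\mathcal H_e[\mathbf v_e])_e$,*
$$\mathbf v=\mathbf a*u-\mathbf G*\mathcal H[\mathbf v],\qquad y'=a_0*u-\mathbf b^\top*\mathcal H[\mathbf v]. \tag{6}$$
*In the norm $\|\cdot\|_\sigma$, convolution with $\mathbf G$ has norm at most $1$, and convolutions with $\mathbf a$ and $\mathbf b^\top$ have norms at most $1+T$. Moreover, $\|a_0\|_{L^1}\le1+T$ and $\|\mathbf a\|_{L^1},\|\mathbf b\|_{L^1}\le C\ln n$. If $\rho\le1/2$, then $\|\mathbf v\|_\sigma\le2(1+T)\sqrt T$. Finally, $\|y\|_{L^\infty}\le B$ for a constant $B=B(L,T)$.*

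**Definition 1 (Redistribution index):** Let $\bar{\mathbf G}$ be the symmetric matrix with entries $\bar G_{ef}=\|\mathbf G_{ef}\|_{L^1}$. The redistribution index of the structure is
$$\Lambda=\max\{1,\ |\bar{\mathbf G}|,\ \|\mathbf a\|_{L^1},\ \|\mathbf b\|_{L^1}\}.$$

Passing from $\mathbf G$ to $\bar{\mathbf G}$ discards all cancellation between elements and between time instants. For a general matrix, this can increase the norm by a power of $n$. The next two lemmas show that networks and solids lose only logarithmic factors.

**Lemma 2:** *Under Assumptions 3 and 4(a), $\Lambda\le C(\ln n)^2$.*

**Lemma 3:** *Under Assumptions 3 and 4(b), $\Lambda\le C(\ln n)^{5/2}$.*

**Definition 2 (Cascade):** A cascade of depth $k$ and gain $Q\ge1$ is a finite rooted tree of height at most $k$. Each vertex $i$ carries a signal with at most $d$ components,
$$\mathbf V_i=\mathbf F_{i0}*u+\sum_{j\text{ child of }i}\mathbf F_{ij}*\mathbf Y_j,\qquad \|\mathbf F_{i0}\|_{L^1}+\sum_j\|\mathbf F_{ij}\|_{L^1}\le Q. \tag{7}$$
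Each vertex $j$ other than the root has an admissible law, and $\mathbf Y_j=\mathcal H_j[\mathbf V_j]$. The output of the cascade is the time integral of the scalar root signal.

**Lemma 4:** *Under Assumptions 1–3, let $k\ge2L^2T$ be an integer. There is a cascade of depth $k$, gain $Ck\Lambda$, and at most $(Ck\Lambda)^{\nu k}$ vertices whose output differs from $\Phi[u](t)$ by at most $C(2\mathrm eL^2T/k)^k$, for all $u\in\mathcal U$ and $t\in[0,T]$.*

**Lemma 5:** *Let $\mathcal H$ be admissible, $R\ge1$, and $0<\beta\le1$. There are one-hidden-layer ReLU networks $\tilde{\mathbf g}$ and $\tilde{\mathbf h}$ of size at most $C(R/\beta)^\nu$ with the following property. For every continuous $\mathbf v$ with $\|\mathbf v\|_{L^\infty}\le R$, the solution of $\tilde{\mathbf z}'=\tilde{\mathbf g}(\tilde{\mathbf z},\mathbf v)$, $\tilde{\mathbf z}(0)=\mathbf 0$, satisfies $\|\tilde{\mathbf h}(\tilde{\mathbf z})-\mathcal H[\mathbf v]\|_{L^\infty}\le\beta$.*

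**Lemma 6:** *For $0<\varepsilon\le1$, a cascade of depth $k\ge1$, gain $Q$, and $S$ vertices is approximated within $\varepsilon$, uniformly on $\mathcal U\times[0,T]$, by a neural oscillator of size at most $S(CQ)^{\nu k}\varepsilon^{-\nu}$.*

Let $\mu$ be any Borel probability measure on $\mathcal U$, and let $u_1,\dots,u_N$ be independent samples from $\mu$. Let $\|\cdot\|_*$ be either the $L^2$-norm or the $L^\infty$-norm. The empirical loss and the generalization error of an operator $\hat\Phi$ are
$$\hat\ell(\hat\Phi)=\frac1N\sum_{i=1}^N\|\hat\Phi[u_i]-\Phi[u_i]\|_*^2,\qquad \ell(\hat\Phi)=\mathbb E_{u\sim\mu}\|\hat\Phi[u]-\Phi[u]\|_*^2 .$$

**Lemma 7:** *Under Assumptions 1–3, for $w\ge3$ and $0<\delta<1$, with probability at least $1-\delta$ every $\hat\Phi\in\mathcal F_w$ satisfies*
$$\ell(\hat\Phi)\le2\hat\ell(\hat\Phi)+C\,\frac{w^6+w^2\ln N+\ln(1/\delta)}{N}. \tag{8}$$

**Theorem 1:** *Under Assumptions 1–3, for every integer $k\ge2L^2T$ there is $\hat\Phi\in\mathcal F_w$ such that*
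$$w\le(Ck\Lambda)^{\nu k},\qquad \sup_{u\in\mathcal U}\|\hat\Phi[u]-\Phi[u]\|_{L^\infty}\le C\left(\frac{2\mathrm eL^2T}{k}\right)^k. \tag{9}$$
*If Assumption 4 also holds, every uniform error $\varepsilon\in(0,1/3]$ is attained with a size $w(n,\varepsilon)\ge1/\varepsilon$ that does not depend on the particular structure and satisfies*
$$w(n,\varepsilon)\le C_\eta\,n^{\eta}\,\varepsilon^{-\nu}\qquad\text{for every }\eta>0. \tag{10}$$
*The exponent $\nu$ depends only on $d$. For fixed $\varepsilon$, $w(n,\varepsilon)$ is bounded by a polynomial in $\ln n$.*

**Theorem 2:** *Under Assumptions 1–4, let $w=w(n,\varepsilon)$ and let $\hat\Phi$ minimize $\hat\ell$ over $\mathcal F_w$. If $N\ge\varepsilon^{-2}[w^6+\ln(1/\delta)]$, then $\ell(\hat\Phi)\le C\varepsilon^2$ with probability at least $1-\delta$. In particular, for every $\eta>0$ it suffices that*
$$N\ge C_\eta\,n^{\eta}\,\varepsilon^{-\nu}+\varepsilon^{-2}\ln(1/\delta). \tag{11}$$

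**Corollary 1:** *Use the $L^\infty$-norm in Theorem 2. On the same event, for every functional $\Psi$ that is $L_\Psi$-Lipschitz in this norm, the Wasserstein-1 distance between the laws of $\Psi(\Phi[u])$ and $\Psi(\hat\Phi[u])$ is at most $CL_\Psi\varepsilon$.*

**Remark 2:** For a structure with $r$ DOFs, Theorem 2 of Huang et al. (2026) uses widths larger than $2r$, and its estimation term is small only for $N\gg r^5$. The bounds (10) and (11) grow more slowly than every power of the structural size, although the structure may contain $n$ unrelated laws. Corollary 1 also covers the peak response $\max_t|y(t)|$, which is not Lipschitz in the $L^2$-norm.

**Remark 3:** Lemma 4 is a model reduction result in its own right. Its sampling probabilities and filters are computed from the masses, dampers, and the vectors $\mathbf p$ and $\mathbf o$. No nonlinear simulation is needed to draw the cascade.

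The last theorem shows that two features of these results are necessary.

**Theorem 3:** *Let $d=3$ and use the $L^2$-norm. There are absolute constants $L$ and $c>0$ such that the following holds for every $n\ge8$. In each case below, there is a distribution $\mu$ on $\mathcal U$ for which every estimator using $N\le n/8$ records has the stated error on some structure satisfying Assumptions 2 and 3.*

*(a) For $T=3$, $\mathbb E\,\ell\ge c(\ln n)^{-8}$. The structure has unit masses and a diagonal damping matrix with entries in $\{1,2\}$.*

*(b) For some $T=O(\ln n)$, $\mathbb E\,\ell\ge c$. The structure also satisfies Assumption 4(a).*

**Remark 4:** By part (a), the energy estimates of Lemma 1 alone cannot give Theorem 2. The way in which the elements are connected matters. This parallels the insufficiency of spectral-norm bounds for feedforward networks (Vardi et al., 2022). By part (b), the constants in Theorem 2 cannot be polynomial in $T$ under the present assumptions. Both constructions use admissible laws that are not passive.

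## 4. Case Studies

In this section, the assumptions are verified analytically for two standard models. Both have Rayleigh damping $\alpha\mathbf M+\tau\mathbf K_0$, where $\mathbf K_0$ is the initial stiffness matrix and $\tau>0$ is fixed.

### 4.1. Case 1: Bouc–Wen buildings

A storey with stiffness $k_e$, drift $X$, and drift rate $v$ exerts the force $k_e\mathcal G_e[v]$, where
$$\mathcal G_e[v]=\lambda X+(1-\lambda)z,\qquad z'=v-\beta|v||z|^{s-1}z-\gamma v|z|^s .$$
Let $0\le\lambda\le1$, $s\ge1$, $\beta>0$, and $0\le\gamma\le\beta$. These parameters may differ between storeys, and they include the hysteresis parameters used by Huang et al. (2026).

The interval $|z|\le(\beta+\gamma)^{-1/s}$ is invariant. On it, the right-hand side has $z$-derivative $-s|z|^{s-1}(\beta|v|+\gamma v\operatorname{sgn}z)\le0$. Its slopes in $v$ are $1-|z|^s(\gamma\pm\beta)\in[0,2]$, and it vanishes at $v=0$. Put $c_e=\tau k_e$. Then
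$$\mathcal H_e[v]=\tau^{-1}\sqrt{c_e}\,\mathcal G_e[v/\sqrt{c_e}]$$
is admissible with $d=2$ and $L=\max(3,1/\tau)$.

A building with $r$ storeys, total mass one, storey masses of order $1/r$, and stiffnesses of order $r$ satisfies Assumption 4(a) with $n=O(r^2)$. Ground acceleration gives $\mathbf p=-\mathbf M\mathbf 1$, so $\mathbf p^\top\mathbf M^{-1}\mathbf p=1$. For the roof displacement, $\mathbf o^\top(\mathbf B^\top\mathbf B)^{-1}\mathbf o=\sum_e1/(\tau k_e)=O(1)$. Thus $r^{o(1)}\mathrm{poly}(1/\varepsilon)$ records suffice. This remains true after adding polynomially many hysteretic links of polynomially bounded stiffness between arbitrary floors.

### 4.2. Case 2: Heterogeneous elastoplastic solids

Divide the unit cube into trilinear hexahedra of side $h$, with lumped masses and any set of fixed nodes. Each of the eight Gauss points of each hexahedron is an element $e$. The density and the elasticity tensors $\mathbb C_e$ lie between two fixed positive constants and are otherwise arbitrary. Each Gauss point has its own closed convex yield set containing zero.

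Set $\mathbf B_e\mathbf X=(\tau h^3/8)^{1/2}\mathbb C_e^{1/2}\boldsymbol\epsilon_e$, where $\boldsymbol\epsilon_e$ is the linearized strain. Let $\mathbf z$ be the stress multiplied by $(\tau h^3/8)^{1/2}\mathbb C_e^{-1/2}$, and let $Z$ be the corresponding yield set. For associated perfect plasticity, $\mathbf g(\mathbf z,\mathbf v)$ is the projection of $\mathbf v$ onto the tangent cone of $Z$ at $\mathbf z$, and $\mathbf h(\mathbf z)=\mathbf z/\tau$. Solutions exist by the theory of maximal monotone operators (Brezis, 1973). Since $\mathbf v-\mathbf g$ lies in the normal cone and projections are 1-Lipschitz, Eq. (3) holds. Hence $d=6$ and $L=\max(1,1/\tau)$.

To verify Assumption 4(b), let $\mathbf r_e$ be the center of the hexahedron containing $e$, divided by $h$. Take $\omega$ to be a sufficiently large constant times $h^{-2}$. The elements in a cube of side $R$ lie in a cubic block of $R'\le R+1$ hexahedra per side. Let $S$ be the Gauss points of this block. The nonzero eigenvalues of $\tilde{\mathbf A}_S$ are those of a Rayleigh quotient comparable to $\int|\boldsymbol\epsilon|^2/\int|\mathbf X|^2$ on the block.

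For an integer $1\le j\le R'$, cut the block into at most $(R'/j)^3$ boxes with between $j$ and $2j$ hexahedra per side. On fields orthogonal to the rigid motions of every box, Korn's inequality bounds the quotient below by $c\omega/j^2$, with $c>0$ independent of $h$. Therefore at most $6(R'/j)^3$ nonzero eigenvalues lie below this value. The choice $j=\min\{R',\lfloor\sqrt{c\omega/(2\lambda)}\rfloor\}$ gives Eq. (4). If this $j$ is zero, the bound $3(R'+1)^3$ on the number of DOFs gives Eq. (4) instead.

Here $n=O(h^{-3})$. The mapping from ground acceleration to a component of the mean displacement over a fixed subregion is thus learned from $h^{-o(1)}\mathrm{poly}(1/\varepsilon)$ records. This holds even when the material changes at every Gauss point.

## 5. Conclusions

In this study, damped hysteretic networks and solids of size $n$ are shown to admit neural oscillator surrogates whose size and sample complexity are $n^{o(1)}\mathrm{poly}(1/\varepsilon)$. The reason is the localization of internal force redistribution, and the conclusion fails for arbitrary linkages.

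The bounds are asymptotic. The exponent $\nu$ has not been optimized, and the constants grow rapidly with the time length and with decreasing damping. Theorem 2 concerns empirical loss minimizers and does not provide an efficient training algorithm. Whether the factor $n^{o(1)}$ can be removed, and whether passivity permits a polynomial dependence on $T$, remain open.

## Appendix A. Proofs for Lemmas and Theorems in Section 3

### A.1. Proof of Lemma 1

**Proof:** By Eq. (3), two solutions satisfy
$$\tfrac12\tfrac{\mathrm d}{\mathrm dt}|\mathbf z-\tilde{\mathbf z}|^2\le L|\mathbf z-\tilde{\mathbf z}|^2+L|\mathbf z-\tilde{\mathbf z}||\mathbf v-\tilde{\mathbf v}|.$$
Hence
$$|\mathbf z-\tilde{\mathbf z}|(t)\le L\int_0^t\mathrm e^{L(t-s)}|\mathbf v-\tilde{\mathbf v}|(s)\,\mathrm ds,$$
which gives uniqueness and Eq. (5). Since $\mathbf g(\mathbf 0,\mathbf 0)=\mathbf 0$, the zero input has the zero solution. Thus $|\mathbf z|\le(\mathrm e^{LT}-1)\|\mathbf v\|_{L^\infty}$ and $|\mathbf z'|\le L\mathrm e^{LT}\|\mathbf v\|_{L^\infty}$, which gives the Lipschitz bound in time. The rescaled law is defined by $Z/\lambda$, $\mathbf g(\lambda\mathbf z,\lambda\mathbf v)/\lambda$, and $\mathbf h(\lambda\mathbf z)/\lambda$. These satisfy the same conditions.

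Variation of constants for $\mathbf M^{1/2}\mathbf X'$ reduces Eq. (2) to Eq. (6). The equation for $\mathbf v$ is a contraction in the norm $\sup_t\mathrm e^{-\sigma t}|\mathbf v(t)|$ for large $\sigma$, so it has a unique continuous solution.

Let $(\lambda_j,\boldsymbol\phi_j)$ be orthonormal eigenpairs of $\mathbf A$, and let $p_j,o_j$ be the coordinates of $\tilde{\mathbf p},\tilde{\mathbf o}$. The vectors $\mathbf D\boldsymbol\phi_j$ are orthogonal with norms $\sqrt{\lambda_j}$. Assumption 3 gives $\sum_jp_j^2/(1+\lambda_j)\le1$, and likewise for $o_j$. The kernel $\mathrm e^{-t(\alpha+\lambda_j)}$ has $L^1$-norm
$$s_j\le\min(T,1/\lambda_j)\le\frac{1+T}{1+\lambda_j}.$$
Therefore the convolutions with $\mathbf G$, $\mathbf a$, and $\mathbf b^\top$ have norms at most
$$\max_j\lambda_js_j\le1,\qquad \Big(\sum_jp_j^2\lambda_js_j^2\Big)^{1/2}\le1+T,\qquad \Big(\sum_jo_j^2\lambda_js_j^2\Big)^{1/2}\le1+T .$$
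Also $\|a_0\|_{L^1}\le\sum_j|p_jo_j|s_j\le1+T$. Next,
$$|\mathbf a(t)|,\ |\mathbf b(t)|\le\max_j(1+\lambda_j)\mathrm e^{-t\lambda_j}\le1+\min(n,1/t),$$
whose integral is at most $C\ln n$.

Finally, Eq. (6) gives $\|\mathbf v\|_\sigma\le(1+T)\sqrt T+\rho\|\mathbf v\|_\sigma$. Taking $\sigma=L+2L^2$ in the equation for $y'$, and using $\|y\|_{L^\infty}\le\sqrt T\mathrm e^{\sigma T}\|y'\|_\sigma$, gives $B$. ∎

### A.2. Proof of Lemma 2

**Proof:** The argument follows the heat-kernel and entropy approach to static localization (Gurel-Gurevich et al., 2026). A maximal inequality is added because the masses are prescribed.

By Lemma 1, only $|\bar{\mathbf G}|$ must be bounded. For vector displacements, each $\mathbf G_{ef}$ is a scalar multiple of the identity, so the scalar case suffices. The factor $\mathrm e^{-\alpha t}\le1$ can be dropped. Multiplying all masses and dampers by one number leaves $\mathbf D$ unchanged. Thus assume $\sum_im_i=1$ and $m_i\ge1/n$.

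Let $\mathbf S_t=\exp(-t\mathbf M^{-1}\mathbf B^\top\mathbf B)$, and let $\phi_t^i$ be column $i$ of the symmetric nonnegative matrix $\mathbf S_t\mathbf M^{-1}$. Set $\phi_t^i=0$ at the ground, and write $\nabla_e\phi=\phi(e^+)-\phi(e^-)$. The semigroup property gives
$$G_{ef}(2t)=\sqrt{c_ec_f}\sum_im_i\,\nabla_e\phi_t^i\,\nabla_f\phi_t^i .$$
Fix a nonnegative unit vector $\mathbf w$. Define
$$I_i(t)=\sum_e\frac{c_e(\nabla_e\phi_t^i)^2}{2+\phi_t^i(e^+)+\phi_t^i(e^-)},\qquad \chi(j)=\frac1{m_j}\sum_{e\ni j}w_e^2 .$$
Since $\sum_ew_e^2[2+\phi_t^i(e^+)+\phi_t^i(e^-)]=2+(\mathbf S_t\chi)(i)$, the Cauchy–Schwarz inequality yields
$$\sum_{e,f}w_ew_f|G_{ef}(2t)|\le\sum_im_i\Big(\sum_ew_e\sqrt{c_e}\,|\nabla_e\phi_t^i|\Big)^2\le\sum_im_iI_i(t)\,[2+(\mathbf S_t\chi)(i)]. \tag{A.1}$$

*Entropy estimate.* Let $U(s)=(1+s)\ln(1+s)-s\ge0$. Using $(a-b)(\ln a-\ln b)\ge2(a-b)^2/(a+b)$ for $a,b>0$,
$$-\frac{\mathrm d}{\mathrm dt}\sum_jm_jU(\phi_t^i(j))=\sum_ec_e\,\nabla_e\phi_t^i\,\nabla_e\ln(1+\phi_t^i)\ge2I_i(t).$$
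The identity includes the ground edges because $U'(0)=0$. At $t=0$, the sum on the left equals $m_iU(1/m_i)\le\ln(1+1/m_i)$. Hence
$$2\int_0^\infty I_i(t)\,\mathrm dt\le\ln(1+n). \tag{A.2}$$

*Maximal estimate.* Deleting the ground edges gives a Markov semigroup $\mathbf S_t^0$ that is reversible with respect to $m$ and dominates $\mathbf S_t$ entrywise. Let $\xi_t$ be its stationary chain. Following Rota (1962), $(\mathbf S_t^0\chi)(\xi_t)=\mathbb E[\chi(\xi_0)\mid\xi_s,\ s\ge t]$ is a reversed martingale. Its conditional expectation given $\xi_0$ is $(\mathbf S_{2t}^0\chi)(\xi_0)$.

Take $q=1+\ln n$ and $q'=q/(q-1)$. Since $\|\chi\|_{L^1(m)}\le2$ and $\max\chi\le n$, Doob's inequality gives
$$\sum_im_i\sup_t(\mathbf S_t\chi)(i)\le q\|\chi\|_{L^{q'}(m)}\le q\,2^{1/q'}n^{1/q}\le2\mathrm e\,q. \tag{A.3}$$

Integrating Eq. (A.1) and applying Eqs. (A.2) and (A.3) gives
$$\mathbf w^\top\bar{\mathbf G}\mathbf w\le(2+2\mathrm eq)\ln(1+n).$$
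The norm of a symmetric nonnegative matrix is attained by its quadratic form at a nonnegative unit vector, which completes the proof. ∎

### A.3. Proof of Lemma 3

**Proof:** For a block matrix $\mathbf N$, let $[\mathbf N]$ have entries $|\mathbf N_{ef}|$. Then $|[\mathbf N]|\le|\mathbf N|_F$. Fix $t>0$ and put $\theta=t+1/\omega$. After dropping $\mathrm e^{-\alpha t}$, the kernel is $\mathbf G(t)=\tilde{\mathbf A}\mathrm e^{-t\tilde{\mathbf A}}$.

On $[0,b]$, the function $\mathrm e^{-x}$ is approximated within $\delta$ by a polynomial of degree $O\big(\sqrt{\max\{b,\ln(1/\delta)\}\ln(1/\delta)}\big)$ (Sachdeva and Vishnoi, 2014, Theorem 4.1). Hence there is a polynomial $p$ such that
$$|p(\lambda)-\mathrm e^{-t\lambda}|\le n^{-2}\ \text{ on }[0,\omega],\qquad R:=1+\deg p\le C\sqrt{\theta\omega}\,\ln n .$$
Let $\mathbf N=\tilde{\mathbf A}p(\tilde{\mathbf A})$. The difference $\mathbf G(t)-\mathbf N$ has rank at most $n$ and norm at most $1/n$. Its Frobenius norm is thus at most one. The same bound holds with any $\tilde{\mathbf A}_S$ in place of $\tilde{\mathbf A}$.

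Tile space by half-open cubes of side $R$. For one tile, let $S$ be the set that Assumption 4(b) provides for the concentric cube of side $3R$. A chain of at most $R$ interacting steps starting in the tile stays in $S$. Therefore the rows of $\mathbf N$ belonging to the tile are rows of $\tilde{\mathbf A}_Sp(\tilde{\mathbf A}_S)$, padded by zeros.

By Eq. (4), $\tilde{\mathbf A}_S$ has at most $Cj^{3/2}(\ln n)^3$ eigenvalues in $((j-1)/\theta,j/\theta]$. Also $\mathrm e^{-t\lambda}\le\mathrm e^{1-\theta\lambda}$ for $\lambda\le\omega$. Hence
$$|\tilde{\mathbf A}_S\mathrm e^{-t\tilde{\mathbf A}_S}|_F^2\le\frac{C(\ln n)^3}{\theta^2}\sum_{j\ge1}j^{7/2}\mathrm e^{-2j}\le\frac{C(\ln n)^3}{\theta^2}.$$
The rows of $\mathbf N$ in each tile consequently have Frobenius norm at most $1+C(\ln n)^{3/2}/\theta$. Through $\mathbf N$, each tile interacts with at most 27 tiles. It follows that
$$|[\mathbf G(t)]|\le28+\frac{C(\ln n)^{3/2}}{t+1/\omega}.$$
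Integration over $[0,T]$, with $\omega\le n$, gives $|\bar{\mathbf G}|\le C(\ln n)^{5/2}$. Lemma 1 bounds the other terms in $\Lambda$. ∎

### A.4. Proof of Lemma 4

**Proof:** Take $\sigma=L+k/T$, so that $\rho=L^2T/k\le1/2$. Put $J=\lceil2\Lambda^2/\rho^2\rceil\le3k^2\Lambda^2$.

*Step 1: Sampling probabilities.* Let $\bar a_e=\|\mathbf a_e\|_{L^1}$ and $\bar b_e=\|\mathbf b_e\|_{L^1}$. Minkowski's inequality gives $|\bar{\mathbf a}|,|\bar{\mathbf b}|\le\Lambda$. Let $\mathbf s$ be any unit vector with positive entries, and set
$$\boldsymbol\psi=\sum_{j\ge0}\Big(\frac{\bar{\mathbf G}}{2\Lambda}\Big)^j\Big(\frac{\bar{\mathbf a}+\bar{\mathbf b}}{\Lambda}+\mathbf s\Big).$$
Then $\boldsymbol\psi$ is positive and $|\boldsymbol\psi|\le6$. Entrywise, $\bar{\mathbf a},\bar{\mathbf b}\le\Lambda\boldsymbol\psi$ and $\bar{\mathbf G}\boldsymbol\psi\le2\Lambda\boldsymbol\psi$.

Define the transition probabilities $P_{ef}=\bar G_{ef}\psi_f/(\bar{\mathbf G}\boldsymbol\psi)_e$. The denominator is positive because $\mathbf B_e\ne\mathbf 0$. Pairs with $P_{ef}=0$ have $\mathbf G_{ef}=\mathbf 0$ and are omitted below. By the symmetry of $\bar{\mathbf G}$,
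$$\frac{\bar G_{ef}}{P_{ef}}\le2\Lambda\frac{\psi_e}{\psi_f},\qquad \sum_e\frac{\bar G_{ef}^2}{P_{ef}}\le\frac{2\Lambda}{\psi_f}\sum_e\bar G_{ef}\psi_e\le4\Lambda^2. \tag{A.4}$$

*Step 2: Multilevel scheme.* Define random signals by $\mathbf V_e^0=\mathbf 0$ and, for $1\le l\le k$,
$$\mathbf V_e^l=\mathbf a_e*u-\sum_{j=1}^{l-1}\frac1{J^{l-j}}\sum_{i=1}^{J^{l-j}}\frac{\mathbf G_{ef}}{P_{ef}}*\Big(\mathcal H_f[\mathbf V_f^j]-\mathcal H_f[\mathbf V_f^{j-1}]\Big). \tag{A.5}$$
For each pair $(i,j)$, an index $f$ is drawn independently with probability $P_{ef}$, and fresh independent copies of $\mathbf V_f^j$ and $\mathbf V_f^{j-1}$ are used. The random choices do not depend on $u$.

Fix $u\in\mathcal U$ and let $E_l^2=\sum_e\mathbb E\|\mathbf V_e^l-\mathbf v_e\|_\sigma^2$. Lemma 1 gives $E_0\le2(1+T)\sqrt T$. The expectation of Eq. (A.5) telescopes:
$$\mathbb E\mathbf V^l=\mathbf a*u-\mathbf G*\mathbb E\,\mathcal H[\mathbf V^{l-1}].$$
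Comparison with Eq. (6) and Jensen's inequality give $\|\mathbb E\mathbf V^l-\mathbf v\|_\sigma\le\rho E_{l-1}$. The triangle inequality gives
$$\sum_f\mathbb E\big\|\mathcal H_f[\mathbf V_f^j]-\mathcal H_f[\mathbf V_f^{j-1}]\big\|_\sigma^2\le\rho^2(E_j+E_{j-1})^2 .$$
The variances of the independent summands in Eq. (A.5) add. Bounding each by its second moment, and using Young's inequality and Eq. (A.4), yields
$$E_l^2\le\rho^2E_{l-1}^2+4\Lambda^2\sum_{j=1}^{l-1}J^{j-l}\rho^2(E_j+E_{j-1})^2 .$$
Suppose that $E_j\le(2\rho)^jE_0$ for $j<l$. Since $2\rho\le1$, it follows that $\rho(E_j+E_{j-1})\le(2\rho)^jE_0$. Since $4\rho^2J\ge8\Lambda^2$,
$$E_l^2\le(2\rho)^{2l}E_0^2\Big[\frac14+4\Lambda^2\sum_{i\ge1}(8\Lambda^2)^{-i}\Big]\le(2\rho)^{2l}E_0^2\Big[\frac14+\frac47\Big].$$
By induction, $E_k\le(2\rho)^kE_0$.

*Step 3: Output.* Draw $e$ with probability $\pi_e=\psi_e^2/|\boldsymbol\psi|^2$ and put
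$$\tilde y(t)=\int_0^t\Big(a_0*u-\pi_e^{-1}\mathbf b_e^\top*\mathcal H_e[\mathbf V_e^k]\Big)(s)\,\mathrm ds .$$
By Eq. (6), for every $u\in\mathcal U$,
$$\|\mathbb E\tilde y-y\|_{L^\infty}\le\sqrt T\,\mathrm e^{\sigma T}(1+T)\rho E_k\le C(2\mathrm eL^2T/k)^k. \tag{A.6}$$

*Step 4: Cascade form.* Divide the input and output of each copy of $\mathcal H_f$ by $\psi_f$. The laws remain admissible by Lemma 1. By Eq. (A.4), the rescaled filters in Eq. (A.5) have total $L^1$-norm at most $\Lambda+4\Lambda(l-1)$. Those at the root have total norm at most $1+T+36\Lambda$. Every realization of $u\mapsto\tilde y$ is therefore a cascade of depth $k$ and gain $Q=(T+37)k\Lambda$.

Let $S_l$ count the laws used in $\mathcal H_e[\mathbf V_e^l]$, with $S_0=0$. Then
$$S_l=1+\sum_{j=1}^{l-1}J^{l-j}(S_j+S_{j-1}).$$
Induction gives $S_l\le1+2J^l\sum_{j=1}^{l-1}3^j\le(3J)^l$.

*Step 5: Uniformity.* Let $R=(2C_0Q)^{k+1}$. By Lemma 1 and induction from the leaves, every signal in a cascade of depth $k$ and gain $Q$ is bounded by $R$. It is also $R$-Lipschitz in $u$ for the $L^\infty$-norm. Thus $\tilde y$ is bounded by $TR$ and is $TR$-Lipschitz in each of $u$ and $t$.

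Put $\beta=k^{-k}$. Piecewise linear interpolation with quantized values gives a net of $\mathcal U\times[0,T]$ with radius $\beta/(TR)$ and at most $\exp(CR/\beta)$ points. Average $\lceil CR^3\beta^{-3}\rceil$ independent copies of $\tilde y$. By Hoeffding's inequality and a union bound, with probability at least $1/2$ the average is within $\beta$ of $\mathbb E\tilde y$ on the net. It is then within $5\beta$ everywhere.

Merging the roots shows that this average is a cascade with the same depth and gain. It has at most $1+\lceil CR^3\beta^{-3}\rceil(3J)^k\le(Ck\Lambda)^{\nu k}$ vertices. Together with Eq. (A.6), this proves the lemma. ∎

### A.5. Proof of Lemma 5

**Proof:** A standard fact is used. On a fixed bounded set in dimension at most $2d$, a function with supremum and Lipschitz constant at most $H\ge1$ is approximated within $\delta\le1$ by a one-hidden-layer ReLU network of size $C(H/\delta)^\nu$. To see this, extend the function to a periodic Lipschitz function and apply Jackson's theorem. Each term of the resulting trigonometric polynomial depends on one linear form, and its piecewise linear interpolant is a sum of ReLUs.

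By rescaling the law, it suffices to treat $R=1$ with accuracy $\beta/R$. Put $R_0=\mathrm e^{LT}$, so that the true state satisfies $|\mathbf z|\le R_0-1$. For $|\mathbf z|\le R_0+1$ and $|\mathbf v|\le2$, Eq. (3) bounds $|\mathbf g|$ by $\gamma=L(R_0+3)$.

Let $\mathbf z^*$ be the projection of $\tilde{\mathbf z}$ onto $Z$. Let $\mathbf n$ be the unit vector along $\tilde{\mathbf z}-\mathbf z^*$, or zero if $\tilde{\mathbf z}\in Z$. Define
$$\mathbf g_0(\tilde{\mathbf z},\mathbf v)=\mathbf g(\mathbf z^*,\mathbf v)-2\gamma\mathbf n .$$
For $\mathbf z\in Z$, convexity gives $\langle\mathbf n,\tilde{\mathbf z}-\mathbf z\rangle\ge|\tilde{\mathbf z}-\mathbf z^*|$ and $|\mathbf z^*-\mathbf z|\le|\tilde{\mathbf z}-\mathbf z|$. In particular, $|\mathbf z^*|\le|\tilde{\mathbf z}|$. For $|\mathbf z|,|\tilde{\mathbf z}|\le R_0+1$ and $|\mathbf v|\le2$, it follows that $|\mathbf g_0|\le3\gamma$ and
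$$\begin{aligned}\langle\mathbf g_0(\tilde{\mathbf z},\mathbf v)-\mathbf g(\mathbf z,\mathbf v),\tilde{\mathbf z}-\mathbf z\rangle&\le L|\mathbf z^*-\mathbf z|^2+2\gamma|\tilde{\mathbf z}-\mathbf z^*|-2\gamma\langle\mathbf n,\tilde{\mathbf z}-\mathbf z\rangle\\&\le L|\tilde{\mathbf z}-\mathbf z|^2.\end{aligned} \tag{A.7}$$

Interpolate $\mathbf g_0$ multilinearly on a grid of spacing $\delta\le1/d$. On $\{|\tilde{\mathbf z}|\le R_0,\ |\mathbf v|\le1\}$, the interpolant is $C/\delta$-Lipschitz. Let $\tilde{\mathbf g}$ approximate it there within $\delta$. Each value of the interpolant is a convex combination of values of $\mathbf g_0$ at points within distance $C\delta$. Applying Eq. (A.7) at those points, with the Lipschitz bound in $\mathbf v$ from Eq. (3), gives
$$\langle\tilde{\mathbf g}(\tilde{\mathbf z},\mathbf v)-\mathbf g(\mathbf z,\mathbf v),\tilde{\mathbf z}-\mathbf z\rangle\le L|\tilde{\mathbf z}-\mathbf z|^2+C\delta .$$
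Grönwall's inequality yields $|\tilde{\mathbf z}-\mathbf z|\le C\sqrt\delta$ as long as $|\tilde{\mathbf z}|\le R_0$. For small $\delta$ this error is below one, so $\tilde{\mathbf z}$ never leaves that ball. Approximate $\mathbf h$ within $\delta$ on the ball, and take $\delta=(\beta/R)^2/C$. ∎

### A.6. Proof of Lemma 6

**Proof:** Let $R=(2C_0Q)^{k+1}$, $0<\beta\le1$, and $\Omega=(R/\beta)^2$. Extend all signals by zero to negative times. By Lemma 1, $u$ and all the signals $\mathbf Y_j$ have total variation at most $2RT$ on $(-\infty,T]$.

*Filters.* The linear chain construction (MacDonald, 1978) is used. For a signal $\mathbf w$, set $\boldsymbol\zeta_0=\mathbf w$ and
$$\boldsymbol\zeta_l'=\Omega(\boldsymbol\zeta_{l-1}-\boldsymbol\zeta_l),\qquad \boldsymbol\zeta_l(0)=\mathbf 0,\qquad 1\le l\le\lceil\Omega T\rceil .$$
Then $\boldsymbol\zeta_l(t)=\mathbb E\,\mathbf w(t-\tau_l)$, where $\tau_l$ is a sum of $l$ independent exponential variables of mean $1/\Omega$. Replace $\mathbf F*\mathbf w$ by
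$$\int_0^T\mathbf F(s)\,\boldsymbol\zeta_{\lceil\Omega s\rceil}(t)\,\mathrm ds .$$
This is a linear combination of the chain states, and it is bounded by $\|\mathbf F\|_{L^1}\|\mathbf w\|_{L^\infty}$. A time shift of length $s$ changes $\mathbf w$ in $L^1$ by at most $s$ times its total variation. Also $\mathbb E|\tau_{\lceil\Omega s\rceil}-s|\le3\sqrt{T/\Omega}$. For $\mathbf w=u$ or $\mathbf Y_j$, the $L^1$-error of the replacement is therefore at most $C\|\mathbf F\|_{L^1}\beta$.

*Error propagation.* Replace every filter in this way, and replace every law by the networks of Lemma 5. Tildes denote the resulting signals. By induction from the leaves, a vertex of height $l$ satisfies
$$\|\tilde{\mathbf V}_i\|_{L^\infty}\le Q(2C_0Q)^l\le R,\qquad \|\tilde{\mathbf Y}_i\|_{L^\infty}\le C_0Q(2C_0Q)^l+1\le(2C_0Q)^{l+1}.$$
Thus Lemma 5 applies at every vertex that carries a law. With $\Delta_j=\|\tilde{\mathbf Y}_j-\mathbf Y_j\|_{L^\infty}$,
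$$\|\tilde{\mathbf V}_i-\mathbf V_i\|_{L^1}\le CQ\beta+QT\max_{j\text{ child of }i}\Delta_j,\qquad \Delta_i\le\beta+C_0\|\tilde{\mathbf V}_i-\mathbf V_i\|_{L^1}.$$
The output error is consequently at most $(CQ)^{k+1}\beta$. Choose $\beta=\varepsilon(CQ)^{-k-1}$.

*Architecture.* Collect all chain states and law states in a vector $\boldsymbol\xi$. Each $\tilde{\mathbf V}_i$ is linear in $\boldsymbol\xi$. Each block of $\boldsymbol\xi'$ is either linear in $(\boldsymbol\xi,u)$, or equals $\Omega[\tilde{\mathbf h}(\tilde{\mathbf z})-\boldsymbol\zeta_1]$, or equals $\tilde{\mathbf g}(\tilde{\mathbf z},\tilde{\mathbf V}_i)$. Since $s=\max(s,0)-\max(-s,0)$, the whole right-hand side is a one-hidden-layer ReLU network.

Setting $\mathbf x'=\boldsymbol\xi$ gives the form (1). The output $\int_0^t\tilde V_{\rm root}$ is linear in $\mathbf x$, which defines $\Pi$. All widths and weights are at most $S$ times a fixed power of $CR/\beta$, as claimed. ∎

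### A.7. Proof of Lemma 7

**Proof:** The covering argument follows Huang et al. (2026). After padding by zeros, the members of $\mathcal F_w$ share one architecture with at most $8w^2$ parameters. In the maximum norm, $\Gamma$ and $\Pi$ are $w^4$-Lipschitz. Grönwall's inequality bounds all states by $\exp(Cw^4)$. A second application shows that changing each parameter by at most $\varsigma$ changes the output by at most $\varsigma\exp(Cw^4)$. Hence $\mathcal F_w$ has a uniform $1/N$-net whose cardinality has logarithm at most $H=Cw^2(w^4+\ln N)$.

The losses lie in $[0,b]$ with $b=4TB^2$. For a fixed member of the net, the multiplicative Chernoff bound gives $\mathbb P(\hat\ell\le\ell/2)\le\exp[-N\ell/(8b)]$. With probability at least $1-\delta$, all members therefore satisfy
$$\ell\le2\hat\ell+8b\,[H+\ln(1/\delta)]/N.$$
Passing from the net to $\mathcal F_w$ changes each loss by at most $C/N$. ∎

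### A.8. Proof of Theorem 1

**Proof:** Apply Lemma 6 with accuracy $k^{-k}$ to the cascade of Lemma 4. Clipping does not increase the error, because $|y|\le B$. This proves Eq. (9).

Choose $k_0\ge\max(4,2L^2T)$ so that the error in Eq. (9) is at most $k^{-k/2}$ for all $k\ge k_0$. Let $k$ be the least integer $k\ge k_0$ with $k^{-k/2}\le\varepsilon$. Since $k^k\le(k-1)^{2(k-1)}$ for $k\ge4$, minimality gives $k^k\le C\varepsilon^{-4}$.

By Lemmas 2 and 3, one may take
$$w(n,\varepsilon)=\big[Ck(\ln n)^3\big]^{\nu k}\ge1/\varepsilon .$$
For fixed $\varepsilon$, this is polylogarithmic in $n$. The inequality $x^m\le\mathrm e^{\eta x}(m/\eta)^m$, with $x=\ln n$ and $m=3\nu k$, gives
$$w(n,\varepsilon)\le n^\eta(C_\eta k)^{4\nu k}\le C_\eta n^\eta k^{5\nu k}\le C_\eta n^\eta\varepsilon^{-20\nu}.$$
Renaming the exponent proves Eq. (10). ∎

### A.9. Proofs of Theorem 2 and Corollary 1

**Proof:** A minimizer exists by compactness of the parameter set. Theorem 1 gives $\hat\ell(\hat\Phi)\le T\varepsilon^2$. Since $N\ge w^6$ and $w\ge1/\varepsilon$,
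$$\frac{w^2\ln N}{N}\le3w^2N^{-2/3}\le3\varepsilon^2.$$
Equation (8) now gives $\ell(\hat\Phi)\le C\varepsilon^2$. Equation (11) follows from Eq. (10) with $\eta/6$ in place of $\eta$.

For the corollary, couple the two laws through the same load. By Jensen's inequality, the cost of this coupling is at most $L_\Psi\,\ell(\hat\Phi)^{1/2}$. ∎

### A.10. Proof of Theorem 3

**Proof:** Let $S=2^m$ be the largest power of two with $2S\le n$. Then $S\ge4$ and $N\le S/2$.

*Loads.* Let $\varphi(t)=\sin^2(\pi t)$ on $[0,1]$ and zero elsewhere. Put $\varphi_j(t)=\varphi(m(t-1)-j+1)$ for $1\le j\le m$. With $\xi(t)=(1-\mathrm e^{-t})/2$, define for $i\in\{0,1\}^m$
$$\xi_i=\xi+\frac1{100m^2}\sum_{j=1}^mi_j\varphi_j,\qquad u_i=\xi_i'+\xi_i .$$
Since $\xi'+\xi=1/2$, $|\varphi'|\le\pi$, and $|\varphi''|\le2\pi^2$, all $u_i$ belong to $\mathcal U$. Let $\mu$ be uniform on these loads.

*Laws that read the load.* Let $t_0=1-\int_0^1\min(4\xi,1)\,\mathrm dt\in(0,1)$ and $\gamma=3/(800m^4)$. Take $\mathbf w\in\{-1,0,1\}^m$ and a $\pi$-Lipschitz function $\chi$ with $|\chi|\le1$. Writing $s=z_1+t_0$, define
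$$z_1'=\min(4|v|,1),\qquad z_2'=\frac1m\sum_jw_j\varphi_j(s)\operatorname{sat}[v-\xi(s)],\qquad h=\gamma\,\varphi(s-2)\,\chi(z_2/\gamma),$$
where $\operatorname{sat}$ clips to $[-1,1]$. These maps vanish at the origin and have absolute Lipschitz constants, so the law is admissible.

For $v=\xi_i$, one has $s\le1$ on $[0,1]$ and $s=t$ afterwards. Since $\int\varphi_j^2=3/(8m)$, it follows that $z_2=\gamma\langle\mathbf w,i\rangle$ for $t\ge2$. For $e\in\{0,1\}^m$, first choose $\mathbf w=e$ and $\chi(x)=\cos(\pi x)$. Next choose $\mathbf w=2e-\mathbf 1$ and $\chi(x)=\max(0,1-|x-\sum_je_j|)$. The resulting laws satisfy, respectively,
$$\mathcal P_e[\xi_i](t)=\gamma\varphi(t-2)(-1)^{\langle e,i\rangle},\qquad \mathcal I_e[\xi_i](t)=\gamma\varphi(t-2)\mathbf 1_{\{e=i\}} .$$

Both structures below have $\mathbf M=\mathbf I$ and $\alpha=0$. They depend on $\boldsymbol\theta\in\{0,1\}^S$. The load acts on a coordinate $X_{\rm in}$, and the output is a coordinate $X_{\rm out}$.

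*Structure (a).* Let $\mathbf X=(X_{\rm in},\mathbf q,X_{\rm out})$ with $\mathbf q\in\mathbb R^S$. Let $W_{ei}=S^{-1/2}(-1)^{\langle e,i\rangle}$, so that $\mathbf W$ is orthogonal, and let $\boldsymbol\Theta=\operatorname{diag}(\boldsymbol\theta)$. For each $e$, use two elements with deformations
$$\big(S^{-1/2}X_{\rm in},\ (\mathbf W\mathbf q)_e\big),\qquad \big((\mathbf W\boldsymbol\Theta\mathbf q)_e,\ (\mathbf W(\mathbf I-\boldsymbol\Theta)\mathbf q)_e,\ S^{-1/2}X_{\rm out}\big).$$
Their forces are, respectively,
$$\big(0,\ -S^{-1/2}\mathcal P_e[S^{1/2}v_1]\big),\qquad \Big(0,\ 0,\ -\Big|\int_0^tv_1\Big|\Big).$$
These laws are admissible, and $\mathbf B^\top\mathbf B=\operatorname{diag}(1,2\mathbf I,1)$. Under the load $u_i$, Eq. (2) gives $X_{\rm in}'=\xi_i$. By the orthogonality of $\mathbf W$, only coordinate $i$ of $\mathbf q$ is forced, and
$$q_i''+2q_i'=\gamma\varphi(t-2),\qquad X_{\rm out}''+X_{\rm out}'=\theta_i|q_i| .$$
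Thus $\Phi[u_i]=\theta_iY$, where $Y/\gamma$ is a fixed function that is positive on $(2,3]$. In particular, $\|Y\|_{L^2}^2\ge c(\ln n)^{-8}$.

*Structure (b).* Join one node with displacement $(X_{\rm in},X_{\rm out})$ to the ground by $S$ elements with $c_e=1/S$. Give element $e$ the force
$$\Big(0,\ -\theta_eS^{-1/2}\mathcal I_e[S^{1/2}v_1]-2\int_0^tv_2\Big).$$
Assumption 4(a) holds. Under the load $u_i$, again $X_{\rm in}'=\xi_i$, and
$$X_{\rm out}''+X_{\rm out}'-2X_{\rm out}=\theta_i\gamma\,\varphi(t-2)/S .$$
The characteristic roots are $1$ and $-2$. Thus $\Phi[u_i]=\theta_iY$, where $Y(t)$ lies between two positive constant multiples of $\gamma\mathrm e^t/S$ for $t\ge4$. For $T=5+\ln(S/\gamma)=O(\ln n)$, this gives $\|Y\|_{L^2}^2\ge c$.

*Conclusion.* Draw $\boldsymbol\theta$ uniformly. With probability at least $1/2$, the test load $u_i$ is absent from the training records. In that case, $\theta_i$ is a fair bit independent of the data, and every prediction has mean squared error at least $\|Y\|_{L^2}^2/4$. Hence $\mathbb E\,\ell\ge\|Y\|_{L^2}^2/8$ for some $\boldsymbol\theta$. ∎
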